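# Backward errors of multiple eigenvalues of Rosenbrock systems and Eckart–Young theorems for block perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest perturbation of selected blocks of a real or complex matrix that reduces its rank to at most a prescribed value. In the spectral norm we obtain an exact formula for every selection of blocks of a $2\times2$ partition and every rank. For two diagonal blocks, and for three blocks, the distance is the supremum of a singular value over one scaling parameter.

We then classify all fixed block patterns in three norms, with the block sizes and the target rank as part of the input. In the spectral norm, the distance can be compared with a given bound in polynomial time if the pattern has at most two distinct nonzero rows and at most two distinct nonzero columns. In the maximum of the block norms, this holds if at most two blocks are perturbed. In the Frobenius norm, the case of a single submatrix has a classical solution. We prove that the comparison is NP-hard in every remaining case.

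For an eigenvalue of a Rosenbrock system matrix with prescribed geometric multiplicity, this gives the max-norm backward error exactly when two blocks are perturbed, and within a factor $\sqrt2$ when three or four are.

## 1. Introduction

The invariant zeros of the linear time-invariant system
$$\dot x=Ax+Bu,\qquad y=Cx+P(\tfrac{d}{dt})u$$
are the eigenvalues of its Rosenbrock system matrix
$$S(z)=\begin{bmatrix}A-zI_p&B\\ C&P(z)\end{bmatrix},\qquad P(z)=\sum_{j=0}^d z^jA_j,\quad A_j\in\mathbb C^{q,q}.\tag{1.1}$$
The geometric multiplicity $\dim\ker S(\lambda)$ counts the independent motions at frequency $\lambda$ that produce no output. If only some of $A,B,C,P$ are uncertain, its sensitivity is governed by a low-rank approximation problem in which the other blocks are fixed.

Prajapati and Sharma [13] treated multiplicity one, measuring a perturbation by the largest spectral norm of its blocks. They reduced the backward error for each of the fifteen selections of blocks to a structured $\mu$-value. Doyle's scaling bound equals this value for at most three complex blocks [3, 12]. Lu, Prajapati, Sharma and Bora [9] treated multiplicity one in the Frobenius norm. Structured nearness problems with prescribed multiplicities were recently considered in [7]; see [11] for a survey of nearness problems.

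For a general target rank, the Eckart–Young–Mirsky theorem [4, 10] solves the problem when all entries may change. Golub, Hoffman and Stewart [6] solved it when some columns are fixed. Demmel [2] considered selections of blocks of a $2\times2$ partition and solved the problem for a single block. Zha's restricted singular values [18] cover perturbations $L\Delta R$ with $\Delta$ unstructured. In all these results the uncertain part is one submatrix.

Two selections in a $2\times2$ partition are not of this kind: two diagonally opposite blocks, and three blocks. To our knowledge, neither an exact solution for general rank nor a hardness result was known for them. The hardness results for $\mu$-values [16] and for weighted low-rank approximation [5] use an unbounded number of blocks. The algorithms in [14] for few distinct weight patterns have a cost exponential in the rank.

This paper has two aims. The first is to solve both remaining cases in the spectral norm. For example, the distance from $S=[S_{ij}]_{i,j=1}^2$ to the matrices of rank at most $r$ that retain the block $S_{12}$ is
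$$\sup_{t\ge1}\ \sigma_{r+1}\begin{bmatrix}S_{11}&tS_{12}\\ t^{-1}S_{21}&S_{22}\end{bmatrix}.$$
If $S_{21}$ must be retained as well, the supremum is taken over all $t>0$. The closest formula of this type known to us is that of Bernhardsson, Rantzer and Qiu [1] for real perturbations of a complex matrix.

The second aim is to determine, for every block pattern, whether the problem is tractable. We do this for the spectral norm and for the norms of [13] and [9]. One consequence is that low-rank approximation with one retained submatrix, solved above in the spectral norm, is NP-hard in the Frobenius norm.

Section 2 contains the results on Rosenbrock systems. They follow from the general theorems of Section 3, which are proved in the appendices. Section 4 gives two examples.

## 2. Backward error of a multiple eigenvalue of a Rosenbrock system matrix

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are continued by zeros, $\min\emptyset=\infty$, and $1/0=\infty$.

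**Definition 2.1.** Let $\Omega\subseteq\{A,B,C,P\}$, $\lambda\in\mathbb C$ and $1\le\ell\le N:=p+q$. The backward error $\eta_\ell(\lambda,\Omega)$ is the minimum of
$$\max\{\|\Delta_A\|,\|\Delta_B\|,\|\Delta_C\|,\|\Delta_{A_0}\|,\dots,\|\Delta_{A_d}\|\}$$
over the complex perturbations $\Delta S(z)$ of the blocks in $\Omega$ for which $\dim\ker(S(\lambda)-\Delta S(\lambda))\ge\ell$.

For $\ell=1$ this is the backward error of [13]. Put $w=\sum_{j=0}^d|\lambda|^j$. The sums $\sum_j\lambda^j\Delta_{A_j}$ with all $\|\Delta_{A_j}\|\le\beta$ are exactly the matrices $w\Delta_P$ with $\|\Delta_P\|\le\beta$. One inclusion is the triangle inequality. For the other, take each $\Delta_{A_j}$ to be a suitable unimodular multiple of $\Delta_P$.

Let $E_1=[I_p\ 0]^T$ and $E_2=[0\ I_q]^T$, and set
$$L_A=L_B=E_1,\quad L_C=L_P=E_2,\quad R_A=R_C=E_1^T,\quad R_B=E_2^T,\quad R_P=wE_2^T.$$
Then
$$\eta_\ell(\lambda,\Omega)=\min\Big\{\max_{X\in\Omega}\|\Delta_X\|:\ \operatorname{rank}\Big(S(\lambda)-\sum_{X\in\Omega}L_X\Delta_XR_X\Big)\le N-\ell\Big\}.\tag{2.1}$$
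For one block, this is a restricted singular value.

### 2.1. Perturbing two blocks of $S(z)$

**Theorem 2.2.** *Let $S(\lambda)$ be invertible, and put $M_{XY}=R_XS(\lambda)^{-1}L_Y$. For any two distinct blocks $X,Y$,*
$$\eta_\ell(\lambda,\{X,Y\})=\left(\inf_{t>0}\sigma_\ell\begin{bmatrix}M_{XX}&tM_{XY}\\ t^{-1}M_{YX}&M_{YY}\end{bmatrix}\right)^{-1}.$$
*Without the invertibility assumption,*
$$\eta_\ell(\lambda,\{A,P\})=\sup_{t>0}\sigma_{N-\ell+1}\begin{bmatrix}A-\lambda I&tB\\ (tw)^{-1}C&w^{-1}P(\lambda)\end{bmatrix},$$
$$\eta_\ell(\lambda,\{B,C\})=\sup_{t>0}\sigma_{N-\ell+1}\begin{bmatrix}t(A-\lambda I)&B\\ C&t^{-1}P(\lambda)\end{bmatrix}.$$

*Proof.* Write the sum in (2.1) as $L\Delta R$ with $\Delta=\operatorname{diag}(\Delta_X,\Delta_Y)$. The matrices $S(\lambda)-L\Delta R$ and $I-\Delta RS(\lambda)^{-1}L$ have the same nullity, so the first formula follows from (3.4) below. The other two follow from (3.3), after dividing the second block row by $w$ or interchanging the block columns, respectively. ∎

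### 2.2. Perturbing three or four blocks of $S(z)$

Let $|\Omega|\ge3$. Form $\Delta_1$ by placing side by side those of $\Delta_A,\Delta_B$ that occur in (2.1), and form $\Delta_2$ likewise from $\Delta_C,\Delta_P$. The sum in (2.1) then has the form $L\operatorname{diag}(\Delta_1,\Delta_2)R$. Let $\tilde\eta_\ell$ be the minimum in (2.1) with objective $\max\{\|\Delta_1\|,\|\Delta_2\|\}$. It is given exactly by (3.2) below.

**Theorem 2.3.** *If $|\Omega|\ge3$, then $\tilde\eta_\ell/\sqrt2\le\eta_\ell(\lambda,\Omega)\le\tilde\eta_\ell$. For each such $\Omega$, with $\ell$ part of the input, deciding whether $\eta_\ell(\lambda,\Omega)\le\beta$ is NP-hard, even for $d=0$ and $\lambda=0$.*

*Proof.* The bounds follow from
$$\max\{\|X\|,\|Y\|\}\le\|[X\ Y]\|\le\sqrt2\max\{\|X\|,\|Y\|\}.$$
Any $2\times2$ block matrix can be padded with zero rows and columns so that its diagonal blocks are square. This does not change its distance to a given rank. Hardness therefore follows from Theorem 3.3(b). ∎

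## 3. Eckart–Young theorems for block perturbations

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$. Data and perturbations are over the same field $\mathbb F$, and all blocks may be rectangular. For $S\in\mathbb F^{m,n}$, $0\le r<n$, a linear space $\mathcal S$ of matrices, and $L,R$ of compatible sizes, define
$$\delta_r^{\mathcal S}(S,L,R)=\min\{\|\Delta\|:\ \Delta\in\mathcal S,\ \operatorname{rank}(S-L\Delta R)\le r\}.$$
If $\Delta$ is unstructured, this is the restricted singular value $\sigma_{r+1}(S,L,R)$ of [18]. We consider two structures, each with an associated interval:
$$\mathcal D=\left\{\begin{bmatrix}\Delta_{11}&0\\0&\Delta_{22}\end{bmatrix}\right\},\ \ I_{\mathcal D}=(0,\infty);\qquad \mathcal T=\left\{\begin{bmatrix}\Delta_{11}&0\\ \Delta_{21}&\Delta_{22}\end{bmatrix}\right\},\ \ I_{\mathcal T}=[1,\infty).\tag{3.1}$$
We write $D_t=\operatorname{diag}(tI,I)$, partitioned like the rows or the columns of $\Delta$ as the context requires.

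**Theorem 3.1.** *For $\mathcal S\in\{\mathcal D,\mathcal T\}$ and arbitrary $S,L,R,r$ as above,*
$$\delta_r^{\mathcal S}(S,L,R)=\sup_{t\in I_{\mathcal S}}\sigma_{r+1}(S,LD_t^{-1},D_tR),\tag{3.2}$$
*where both sides may be infinite. If the data and $\beta\ge0$ have rational real and imaginary parts, the inequality $\delta_r^{\mathcal S}(S,L,R)\le\beta$ can be decided in polynomial time.*

*Proof.* See Appendix A. ∎

Define the higher structured $\mu$-values of a matrix $M$ by
$$\mu_{\mathcal S,\ell}(M)=\big(\min\{\|\Delta\|:\ \Delta\in\mathcal S,\ \dim\ker(I-\Delta M)\ge\ell\}\big)^{-1}.$$

**Corollary 3.2.** *For $\mathcal S\in\{\mathcal D,\mathcal T\}$,*
$$\min\{\|\Delta\|:\Delta\in\mathcal S,\ \operatorname{rank}(S-\Delta)\le r\}=\sup_{t\in I_{\mathcal S}}\sigma_{r+1}(D_tSD_t^{-1}),\tag{3.3}$$
$$\mu_{\mathcal S,\ell}(M)=\inf_{t\in I_{\mathcal S}}\sigma_\ell(D_tMD_t^{-1}).\tag{3.4}$$

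*Proof.* Apply (3.2) to $(S,I,I)$ and to $(I,I,M)$. The unstructured minima are $\sigma_{r+1}(D_tSD_t^{-1})$ and $1/\sigma_\ell(D_tMD_t^{-1})$. ∎

For $\mathcal S=\mathcal D$ and $\ell=1$, (3.4) is the known two-block case of Doyle's theorem [3, 12].

We now turn to arbitrary partitions. A *pattern* $\Omega$ is a nonzero $0$–$1$ matrix. A block matrix $\Delta=[\Delta_{ij}]$ *has pattern* $\Omega$ if $\Delta_{ij}=0$ whenever $\Omega_{ij}=0$. For a fixed pattern, field and norm, consider the following problem.

> **Rank$(\Omega)$.** Given block sizes, a conformally partitioned matrix $S$ with rational real and imaginary parts, an integer $r$ and a rational $\beta\ge0$, decide whether some $\Delta$ with pattern $\Omega$ and norm at most $\beta$ satisfies $\operatorname{rank}(S-\Delta)\le r$.

**Theorem 3.3.** *Fix a pattern $\Omega$ and $\mathbb F\in\{\mathbb R,\mathbb C\}$.*

*(a) In the spectral norm, Rank$(\Omega)$ is solvable in polynomial time if $\Omega$ has at most two distinct nonzero rows and at most two distinct nonzero columns. Otherwise it is NP-hard.*

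*(b) In the norm $\max_{i,j}\|\Delta_{ij}\|$, Rank$(\Omega)$ is solvable in polynomial time if $\Omega$ has at most two nonzero entries. Otherwise it is NP-hard.*

*(c) In the Frobenius norm, Rank$(\Omega)$ is NP-hard whenever $\Omega$ has two distinct nonzero rows.*

*Proof.* See Appendix B. ∎

In the polynomial cases of (a) and (b), the distance is given by (3.2). The patterns not covered by (c) describe a single submatrix, which is the case solved in [2].

## 4. Examples

**Example 4.1.** Let $K=\operatorname{diag}(4,1)$, $S=\begin{bmatrix}0&K\\K&0\end{bmatrix}$ and $r=2$. The singular values of $D_tSD_t^{-1}$ are $4t,\ t,\ 4/t,\ 1/t$. The third largest has a local minimum at $t=1$, where it equals the unstructured distance $1$. It attains its maximum $2$ at both $t=1/2$ and $t=2$. Hence the distance is $2$ for both $\mathcal D$ and $\mathcal T$.

It is attained by $\Delta_{11}=\Delta_{22}=\begin{bmatrix}0&2\\2&0\end{bmatrix}$ and $\Delta_{21}=0$, since $\Delta_{22}K^{-1}\Delta_{11}=K$. Thus the function in (3.3) need not be unimodal. The test in Appendix A is global and does not rely on unimodality.

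**Example 4.2.** Formula (3.3) fails for three diagonal blocks, even up to a constant factor. Let
$$S=\begin{bmatrix}0&1&1\\1&0&1\\-1&1&0\end{bmatrix}.$$
No diagonal perturbation gives rank one, because $s_{12}s_{23}s_{31}\ne s_{21}s_{32}s_{13}$.

Nevertheless $\sigma_2(DSD^{-1})$ is bounded over all positive diagonal $D$. If $d_1\ge d_2\ge d_3$, take a fixed rank-one matrix $K$ that agrees with $S$ above the diagonal. The entries of $D(S-K)D^{-1}$ are then bounded. The other five orderings are treated in the same way.

## 5. Conclusion

In the spectral norm, the Eckart–Young theorem extends to every selection of blocks of a $2\times2$ partition, at the cost of one scalar parameter. Unless P = NP, no further pattern admits a polynomial-time exact test, apart from those obtained by repeating block rows and columns or adding fixed ones. The corresponding boundary is two blocks for the max norm and one submatrix for the Frobenius norm.

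In the hardness proofs both the rank and the nullity grow with the input. They say nothing about fixed multiplicity, and Theorem 2.3 shows that they do not exclude approximation within a constant factor.

## Appendix A. Proof of Theorem 3.1

We begin with a standard interpolation lemma.

**Lemma A.1.** *Let $X,Y,Y'$ be linear maps from a space $V$ into Euclidean spaces, and let $\beta\ge0$.*

*(i) There is $\Delta$ with $\Delta X=Y$ and $\|\Delta\|\le\beta$ if and only if $\|Yv\|\le\beta\|Xv\|$ on $V$.*

*(ii) Given such a $\Delta$, suppose that $\|Yv\|^2+\|Y'v\|^2\le\beta^2\|Xv\|^2$ on $V$. Then there is $\Delta'$ with $\Delta'X=Y'$ and $\left\|\begin{bmatrix}\Delta\\ \Delta'\end{bmatrix}\right\|\le\beta$.*

*Proof.* For (i), define $\Delta(Xv)=Yv$ and extend by zero on the orthogonal complement of the range of $X$. For (ii), put $W=(\beta^2I-\Delta^*\Delta)^{1/2}$. Then $\|Y'v\|\le\|WXv\|$, so (i) gives a contraction $K$ with $KWX=Y'$. Take $\Delta'=KW$. ∎

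For $\ell=1$ the next statement is Yuan's lemma [17]. Over $\mathbb C$ it can also be deduced from the criterion of Li and Sze [8] for totally isotropic subspaces, by bordering with negative semidefinite blocks. We give a direct proof for both fields. Like the arguments in [1, 8], it uses a canonical decomposition.

**Lemma A.2.** *Let $H_0,H_1$ be Hermitian matrices over $\mathbb F$, and put $H_s=(1-s)H_0+sH_1$. There is an $\ell$-dimensional subspace on which both are positive semidefinite if and only if $H_s$ has at least $\ell$ nonnegative eigenvalues for every $s\in[0,1]$.*

*Proof.* Necessity is clear. For sufficiency, add $2\varepsilon I$ to both matrices and then perturb them by less than $\varepsilon$, so that both are invertible and $H_0^{-1}H_1$ has distinct eigenvalues. Now every $H_s$ has at least $\ell$ positive eigenvalues. It suffices to find an $\ell$-dimensional subspace on which the new matrices are positive definite, since we can then let $\varepsilon\to0$ and use compactness of the Grassmannian.

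If $v,v'$ are eigenvectors of $H_0^{-1}H_1$ for $\nu,\nu'$, then $(\nu-\overline{\nu'})\,v'^*H_0v=0$. So the space is a direct sum, orthogonal for every $H_s$, of lines belonging to real eigenvalues and planes belonging to conjugate pairs.

Consider a plane with eigenvectors $v,v'$ for $\nu,\bar\nu$, normalized by $v'^*H_0v=1$. For $x=av+bv'$,
$$x^*H_sx=2\operatorname{Re}\big((1-s+s\nu)a\bar b\big).$$
Over $\mathbb R$ the same formula holds with $v'=\bar v$ and $b=\bar a$. In both cases every $H_s$ has exactly one positive eigenvalue on the plane. Since $\nu\notin\mathbb R$ and $a\bar b$ is arbitrary, the plane contains a vector that is positive for both $H_0$ and $H_1$.

Select one such vector from each plane, and one from each line on which both forms are positive. Let $c$ vectors be selected. If $k:=\ell-c\le0$, we are done.

The remaining lines on which some $H_s$ is positive have generators $e_i$ or $f_j$ with
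$$e_i^*H_se_i=a_i-s,\qquad f_j^*H_sf_j=s-b_j,$$
where $1>a_1>a_2>\cdots>0$ and $0<b_1<b_2<\cdots<1$. Counting positive eigenvalues at $s=0$ shows that there are at least $k$ of the $e_i$. Counting at $s=a_i$ for $i\le k$ gives
$$c+(i-1)+\#\{j:b_j<a_i\}\ge\ell.$$
Hence $b_{k+1-i}$ exists and is less than $a_i$. Every $H_s$ therefore takes the positive value $a_i-b_{k+1-i}$ at $e_i+f_{k+1-i}$. These $k$ vectors and the $c$ selected earlier are mutually orthogonal for both forms, so they span the required subspace. ∎

*Proof of Theorem 3.1.* Fix $\beta\ge0$ and put $\ell=n-r$. On the space $\mathcal R=\{(z,y):Sz=Ly\}$, write $x=Rz$ and define
$$q_i=\beta^2\|x_i\|^2-\|y_i\|^2,\qquad i=1,2.$$
The map $z\mapsto(z,\Delta Rz)$ identifies $\ker(S-L\Delta R)$ with the subspace of $\mathcal R$ on which $y=\Delta x$. By Lemma A.1, we obtain three equivalences:

- $\delta_r^{\mathcal D}\le\beta$ if and only if $q_1$ and $q_2$ are nonnegative on a common $\ell$-dimensional subspace of $\mathcal R$.
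- $\delta_r^{\mathcal T}\le\beta$ if and only if the same holds for $q_1$ and $q_1+q_2$. Here part (i) gives the row $[\Delta_{11}\ 0]$, and part (ii) gives the second row.
- $\sigma_{r+1}(S,LD_t^{-1},D_tR)\le\beta$ if and only if $t^2q_1+q_2$ has at least $\ell$ nonnegative eigenvalues on $\mathcal R$.

Up to positive factors and endpoints, the convex combinations of the relevant pair of forms are the forms $t^2q_1+q_2$ with $t\in I_{\mathcal S}$. The eigenvalue condition is closed, so the endpoints do not matter. By Lemma A.2, one side of (3.2) is at most $\beta$ exactly when the other is. This proves (3.2).

For rational data, compute a basis of $\mathcal R$ and the matrices $H_0,H_1$ of the pair. Write $\det(\nu I-H_s)=\sum_jc_j(s)\nu^j$, and let $c_j$ be the first coefficient that is not the zero polynomial. Away from the roots of $c_j$ the rank of $H_s$ is constant, so its inertia is locally constant. By closedness, it suffices to test one rational point in each component of $(0,1)\setminus\{c_j=0\}$. Root isolation and these inertia computations take polynomial time. ∎

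## Appendix B. Proof of Theorem 3.3

In the polynomial case of (a), merge equal rows and equal columns of $\Omega$. Up to permutations, the nonzero part becomes one full block or one of the structures (3.1). The fixed rows and columns are absorbed in $L$ and $R$. In the polynomial case of (b), the perturbation is $L\operatorname{diag}(\Delta_1,\Delta_2)R$. Theorem 3.1 applies in both cases, with empty blocks if necessary.

For hardness, we may permute and transpose $\Omega$. We may also pass to a submatrix of $\Omega$, filling the other blocks of $S$ with zeros. This preserves the distance, since deleting rows or columns increases neither the rank nor any of the three norms.

### B.1. Three lemmas

Let $\mathbb T=\{u\in\mathbb F:|u|=1\}$. The letter $U$ denotes a diagonal matrix with entries in $\mathbb T$. For a matrix $E$ with $m$ columns, put $e(E)=\min_{u\in\mathbb T^m}\|Eu\|$.

**Lemma B.1.** *There is a rational constant $g\in(0,1]$ such that distinguishing $e(E)=0$ from $e(E)\ge g$ is NP-hard for matrices $E$ with entries in $\{0,\pm1\}$.*

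*Proof.* One-in-three satisfiability without negations is NP-complete [15]. It asks for signs $s_0,s_1,\ldots$ with $s_0+s_i+s_j+s_k=0$ for every clause $\{i,j,k\}$. This proves the real case.

Over $\mathbb C$, use unimodular variables $u_*,v_i,v_i'$ and the equations
$$u_*+v_i+v_i'=0,\qquad\sum_{a\in\{0,i,j,k\}}(v_a-v_a')=0.$$
We may normalize $u_*=1$. The first equations say that $\{v_i,v_i'\}$ are the two primitive cube roots of unity. So every satisfying assignment gives a solution.

Conversely, if $z=v_i+v_i'\ne0$, then $(v_i-v_i')^2=z^2-4z/\bar z$, which tends to $-3$ as $z\to-1$. For a sufficiently small absolute $g$, residuals below $g$ therefore put each $v_i-v_i'$ within $1/2$ of $s_i\sqrt{-3}$ for some sign $s_i$. Each clause then gives $\sqrt3\,|s_0+s_i+s_j+s_k|\le3$. The sum is even, so it vanishes. ∎

We shall use that a rational positive semidefinite matrix can be written as $Q^TQ$, with $Q$ rational and rectangular, in polynomial time. To see this, take an $LDL^T$ factorization. Write each pivot $a/b=ab/b^2$ as a sum of rational squares using the binary expansion of $ab$.

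**Lemma B.2.** *From $E$ one can compute in polynomial time rational $F,G\in\mathbb R^{h,n}$ and a rational $\theta>0$ such that $\min_U\|F+GU\|$ equals $1$ if $e(E)=0$, and is at least $1+\theta$ if $e(E)\ge g$.*

*Proof.* Put $F_1=\gamma\begin{bmatrix}\mathbf 1^T\\0\end{bmatrix}$ and $G_1=\gamma\begin{bmatrix}0\\E\end{bmatrix}$. Choose a rational $\gamma\in(0,1]$ so small that $I-F_1F_1^T-G_1G_1^T$ is positive semidefinite, and factor this matrix as $F_0F_0^T$. With $F=[F_1\ F_0]$ and $G=[G_1\ 0]$,
$$(F+GU)(F+GU)^*=I+\gamma^2\begin{bmatrix}0&(Eu)^*\\Eu&0\end{bmatrix},$$
where $u$ consists of the first $m$ diagonal entries of $U$. Thus $\min_U\|F+GU\|^2=1+\gamma^2e(E)$. Take $\theta=\gamma^2g/3$. ∎

**Lemma B.3.** *Let $\Lambda$ be diagonal with $n$ distinct positive entries. On $\mathbb F^n\oplus\mathbb F^n$ put*
$$q_1=\|x_1\|^2-\|\Lambda x_2\|^2,\qquad q_2=\|x_2\|^2-\|\Lambda^{-1}x_1\|^2.$$
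*Both forms vanish on each subspace $V_U=\{\Lambda^{-1}x_1=Ux_2\}$. Conversely, let $\alpha\ge0$ satisfy $\Lambda^{-2}\succ\alpha I$. If $q_1$ and $\alpha q_1+q_2$ are nonnegative on a subspace $V$ with $\dim V\ge n$, then $V=V_U$ for some $U$.*

*Proof.* The first assertion is immediate. If $q_1\ge0$ on $V$, then $V$ is a graph $\Lambda x_2=Zx_1$ with $\|Z\|\le1$. The second inequality reads $Z^*KZ\succeq K$, where $K=\Lambda^{-2}-\alpha I\succ0$.

Determinants give $|\det Z|\ge1$, so $Z$ is unitary. Traces then give $Z^*KZ=K$. Since $K$ has distinct diagonal entries, $Z$ is diagonal. Take $U=Z^*$. ∎

In B.2 and B.3 we take $\beta=1$ and, unless stated otherwise, $\Lambda=\operatorname{diag}(\frac12,\frac13,\dots,\frac1{n+1})$. We specify $S$ by the block components of $y=Sx$, and we specify the target rank through the required nullity. On $\ker(S-\Delta)$ we have $y=\Delta x$.

### B.2. The spectral norm

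After transposition, $\Omega$ has three distinct nonzero rows. Let their supports be $J_1,J_2,J_3$, with $|J_1|\le|J_2|\le|J_3|$.

If $J_3\not\subseteq J_1\cup J_2$, choose a column from each of $J_1$, $J_2\setminus J_1$ and $J_3\setminus(J_1\cup J_2)$. This gives Case 1. Otherwise choose a column from each of $J_3\setminus J_2$ and $J_3\setminus J_1$. This gives Case 2.

**Case 1: $\Omega$ is $3\times3$ and lower triangular, with ones on the diagonal.** Let the block columns correspond to $x_1,x_2,x_3\in\mathbb F^n$. Require nullity at least $n$ for
$$y_1=(\Lambda x_2,\ x_3-x_2),\qquad y_2=\Lambda^{-1}x_1,\qquad y_3=Fx_2+G\Lambda^{-1}x_1.$$

If $\|F+GU\|\le1$, take $\Delta=\operatorname{diag}\left(\begin{bmatrix}U^*\\0\end{bmatrix},\,U,\,F+GU\right)$. Then $y=\Delta x$ whenever $(x_1,x_2)\in V_U$ and $x_3=x_2$.

Conversely, let $\Delta$ be admissible. Its leading $1\times1$ and $2\times2$ block submatrices are contractions. So on the kernel,
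$$q_1\ge\|x_3-x_2\|^2,\qquad q_1+q_2\ge0.$$
The first inequality shows that the kernel projects injectively to $(x_1,x_2)$. By Lemma B.3 the image is some $V_U$, and hence $x_3=x_2$. Now $\|y\|\le\|x\|$ reduces to $\|(F+GU)x_2\|\le\|x_2\|$ for all $x_2$.

**Case 2: $\Omega$ has rows $(1,0),(0,1),(1,1)$.** Let the block columns correspond to $(x_1,\xi)$ and $(x_2,\zeta)$, where $x_1,x_2\in\mathbb F^n$ and $\xi,\zeta\in\mathbb F^h$. Choose positive rationals $a,b$ with $a^2+b^2=1$ and $2a\|[F\ G]\|\le1$. Put
$$y_1=(\Lambda x_2,\ 2\xi-2\zeta),\qquad y_2=a(Fx_2+G\Lambda^{-1}x_1)+b\zeta.$$
By the choice of $a$ and rational factorization, there is a rational linear map $y_3$ such that
$$\|y_2\|^2+\|y_3\|^2=\tfrac12\|x_2\|^2+\tfrac12\|\Lambda^{-1}x_1\|^2+2\|\zeta\|^2.$$
Require nullity at least $n+h$. By Lemma A.1, an admissible $\Delta$ exists exactly when the following three forms are nonnegative on a subspace $V$ of dimension $n+h$:
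$$\begin{aligned}
Q_1&=\|(x_1,\xi)\|^2-\|y_1\|^2=q_1+\|\xi\|^2-4\|\xi-\zeta\|^2,\\
Q_2&=\|(x_2,\zeta)\|^2-\|y_2\|^2,\\
Q_3&=\|x\|^2-\|y\|^2=Q_1+\tfrac12q_2-\|\zeta\|^2.
\end{aligned}$$
Observe that $Q_2\ge0$ for all $(x_1,x_2)\in V_U$ and all $\zeta$ exactly when $\|[a(F+GU)\ \ bI]\|\le1$. This is equivalent to $\|F+GU\|\le1$. If that inequality holds, we may take $V=\{(x_1,x_2)\in V_U,\ \xi=\zeta\}$.

Conversely, given $V$, let $V_0=V\cap\{\zeta=0\}$, so that $\dim V_0\ge n$. On $V_0$ we have $q_1\ge3\|\xi\|^2$ and $2q_1+q_2\ge0$. Lemma B.3 gives
$$V_0=\{(x_1,x_2)\in V_U,\ \xi=\zeta=0\}.$$
In particular $\dim V_0=n$, so every $\zeta$ occurs in a vector of $V$. Subtracting an element of $V_0$, we may assume that this vector has $x_1=0$.

The form $Q_1$ is semidefinite on $V$ and vanishes on $V_0$. So this vector is $Q_1$-orthogonal to $V_0$, which forces $x_2=0$. Thus $(x_1,x_2)\in V_U$ and $\zeta$ vary independently on $V$. The inequality $Q_2\ge0$ now gives $\|F+GU\|\le1$.

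Together with Lemmas B.1 and B.2, this proves (a).

### B.3. The max norm

Suppose that $\Omega$ has at least three nonzero entries. If no two share a row or column, Case 1 applies with a diagonal pattern, for which the two norms agree.

Otherwise, after transposition, two of them share a column. If that column has a third entry, we obtain Case 4. If one of their two rows has another entry, we obtain the transpose of Case 5. If neither happens, we obtain Case 3.

**Case 3: $\Omega$ has rows $(1,0),(0,1),(0,1)$.** Require nullity at least $n$ for
$$y_1=\Lambda x_2,\qquad y_2=\Lambda^{-1}x_1,\qquad y_3=Fx_2+G\Lambda^{-1}x_1.$$
By Lemma A.1(i), the conditions on an $n$-dimensional subspace are $q_1\ge0$, $q_2\ge0$ and $\|y_3\|\le\|x_2\|$. By Lemma B.3, they can be met exactly when $\|F+GU\|\le1$ for some $U$.

**Case 4: $\Omega$ is a column of three ones.** Use the single block column $x=(x_1,x_2)$ and the three outputs $(y_1,x_2)$, $(y_2,x_1)$, $(y_3,x_1)$, with $y_i$ as in Case 3. The conditions are the same as in Case 3.

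**Case 5: $\Omega$ is $2\times2$ with $\Omega_{11}=\Omega_{12}=\Omega_{21}=1$.** Choose distinct angles $\varphi_1,\dots,\varphi_n\in(0,\pi/2)$ with rational sines and cosines and $\tan^2\varphi_i<\theta$. Put $\Gamma=\operatorname{diag}(\cos\varphi_i)$ and $\Sigma=\operatorname{diag}(\sin\varphi_i)$. Require nullity at least $n$ for
$$y_1=(\Gamma^{-1}x_1,\ \Sigma^{-1}x_2),\qquad y_2=Fx_1+G\Gamma^2\Sigma^{-2}x_2.$$

Let $\Delta$ be admissible. The first block row of $S-\Delta$ is a square matrix of order $2n$, so its left kernel has dimension at least $n$. A vector $v=(v_1,v_2)$ in this left kernel satisfies $\Delta_{11}^*v=\Gamma^{-1}v_1$ and $\Delta_{12}^*v=\Sigma^{-1}v_2$. Hence
$$\|\Sigma\Gamma^{-1}v_1\|\le\|v_2\|,\qquad\|\Gamma\Sigma^{-1}v_2\|\le\|v_1\|.$$
Apply Lemma B.3 with $\Lambda=\Gamma\Sigma^{-1}$ and $\alpha=0$. It shows that the left kernel is the range of an isometry $J=\begin{bmatrix}\Gamma\\ \Sigma U\end{bmatrix}$.

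Thus $J^*\Delta_{11}=I$ and $J^*\Delta_{12}=U^*$. Since both blocks are contractions, $\Delta_{11}=J$ and $\Delta_{12}=JU^*$. The right kernel of the first block row is then $\{(\Gamma^2z,\Sigma^2Uz):z\in\mathbb F^n\}$. The second block row vanishes on this space exactly when
$$F+GU=\Delta_{21}+\Delta_{22}U\Sigma^2\Gamma^{-2}.$$
This implies $\|F+GU\|<1+\theta$.

Conversely, if $\|F+GU\|\le1$, take $\Delta_{11}=J$, $\Delta_{12}=JU^*$, $\Delta_{21}=F+GU$ and $\Delta_{22}=0$. This proves (b).

### B.4. The Frobenius norm

Up to permutations, two distinct nonzero rows of $\Omega$ contain the pattern of $\mathcal D$ or of $\mathcal T$. We treat both with one construction.

*The instance.* Let $E$ be as in Lemma B.1, with $m$ columns. Put $n=2m$, $\kappa=\|E\|_F^2$ and $W=\kappa I-E^TE\succeq0$. Define $w_{i,m+j}=-W_{ij}$ for $1\le i,j\le m$, and let all other $w_{ij}$ with $i<j\le n$ be zero. By the Cauchy–Schwarz inequality for $W$,
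$$\min_{u\in\mathbb T^n}\sum_{i<j}w_{ij}\operatorname{Re}(u_iu_j)=-\max_{v\in\mathbb T^m}v^*Wv=e(E)^2-\kappa m.\tag{B.1}$$

Now let $\Lambda=\operatorname{diag}(c_i)$ with $c_i=1+i/n$, and put $\rho_{ij}=c_i/c_j$. Let $D$ have zero diagonal and
$$D_{ij}=(\rho_{ij}-\rho_{ji})w_{ij},\qquad D_{ji}=\rho_{ij}-\rho_{ji}\qquad(i<j).$$
Take $r=n$ and
$$S=\begin{bmatrix}0&\varepsilon^3\Lambda\\ \varepsilon^{-3}\Lambda^{-1}&\varepsilon D\end{bmatrix}.$$
Below, all constants implicit in $O(\cdot)$ are bounded by fixed polynomials in the dimensions of $E$. The rational number $\varepsilon>0$ is a sufficiently small inverse polynomial in these dimensions.

We claim that, for both patterns, the distance $\delta$ satisfies
$$\delta^2=2n+\varepsilon^2\big(K+4e(E)^2\big)+O(\varepsilon^3),\tag{B.2}$$
where $K$ is a rational number computable in polynomial time.

*Locating the minimizers.* First consider $\mathcal D$. Let $X,Y$ be the diagonal blocks of the perturbed matrix. Its rank is at most $n$ exactly when $Y\Lambda^{-1}X=\Lambda^{-1}$, that is, when $X=\Lambda Y^{-1}\Lambda^{-1}$. The squared norm of the perturbation is
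$$f(Y)-2\varepsilon\operatorname{Re}\sum_{i\ne j}D_{ij}Y_{ij}+\varepsilon^2\|D\|_F^2,\qquad f(Y)=\|X\|_F^2+\|Y\|_F^2.\tag{B.3}$$

The numbers $p_{ij}=(Y^{-1})_{ij}Y_{ji}=X_{ij}Y_{ji}/\rho_{ij}$ have all row and column sums equal to one. With $\tau_{ij}=(1+\ln\rho_{ij})/\rho_{ij}$, it follows that
$$\sum_{i,j}\tau_{ij}X_{ij}Y_{ji}=\sum_{i,j}(1+\ln c_i-\ln c_j)\,p_{ij}=n.$$
On $[\frac12,2]$ we have $0<1+\ln\rho\le\rho-(\rho-1)^2/8$. Therefore $\tau_{ii}=1$, and $0<\tau_{ij}\le1-1/(64n^2)$ for $i\ne j$. Consequently
$$\begin{aligned}
f(Y)-2n&=\sum_{i,j}\big(|X_{ij}|^2+|Y_{ji}|^2-2\tau_{ij}\operatorname{Re}X_{ij}Y_{ji}\big)\\
&\ge\sum_i|X_{ii}-\overline{Y_{ii}}|^2+\frac1{64n^2}\sum_{i\ne j}\big(|X_{ij}|^2+|Y_{ij}|^2\big).
\end{aligned}\tag{B.4}$$

Let $Y$ minimize (B.3), and let $Z$ be its off-diagonal part. Comparison with $Y=I$ gives $f(Y)-2n\le2\varepsilon\|D\|_F\|Z\|_F$. By (B.4), the off-diagonal parts of $X$ and $Y$ are $O(\varepsilon)$, and $X_{ii}=\overline{Y_{ii}}+O(\varepsilon)$. Since $X_{ii}Y_{ii}=p_{ii}=1+O(\varepsilon^2)$, we can write
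$$Y=\operatorname{diag}(a_i\bar u_i)+Z,\qquad u\in\mathbb T^n,\quad 0<a_i=1+O(\varepsilon),\quad Z=O(\varepsilon).$$

*The second-order expansion.* For any $Y$ of this form, the Neumann series for $Y^{-1}$ gives
$$\begin{aligned}
f(Y)={}&\sum_i(a_i^2+a_i^{-2})\\
&+\sum_{i<j}\Big[(1+\rho_{ij}^2)|Z_{ij}|^2+(1+\rho_{ji}^2)|Z_{ji}|^2+4\operatorname{Re}(u_iu_jZ_{ij}Z_{ji})\Big]+O(\varepsilon^3).
\end{aligned}$$
The first sum has minimum $2n$, attained at $a_i=1$.

Each bracket is a positive definite Hermitian form in $(Z_{ij},\overline{Z_{ji}})$, with determinant $(\rho_{ij}-\rho_{ji})^2$. Add to it the corresponding linear terms of (B.3). The resulting quadratic has minimum
$$\varepsilon^2\big[4w_{ij}\operatorname{Re}(u_iu_j)-(1+\rho_{ji}^2)w_{ij}^2-(1+\rho_{ij}^2)\big].$$
This minimum is attained at entries in $\mathbb F$ of size $O(\varepsilon)$, so the expansion gives both an upper and a lower bound on $\delta^2$. Minimizing over $u$ and using (B.1), we obtain (B.2) with
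$$K=\|D\|_F^2-4\kappa m-\sum_{i<j}\big[(1+\rho_{ji}^2)w_{ij}^2+1+\rho_{ij}^2\big].$$

*The triangular pattern.* The distance for $\mathcal T$ is at most that for $\mathcal D$, so an optimal perturbation has squared norm at most $3n$. The rank condition is now
$$Y\Lambda^{-1}X=\Lambda^{-1}(I-\varepsilon^3\Lambda\Delta_{21}).$$
Replace $X$ by $X(I-\varepsilon^3\Lambda\Delta_{21})^{-1}$ and $\Delta_{21}$ by zero. The result is feasible for $\mathcal D$, and its squared norm is larger by at most $O(\varepsilon^3)$. So (B.2) also holds for $\mathcal T$.

Finally, choose $\varepsilon$ so that the error in (B.2) is less than $\varepsilon^2g^2$ in modulus. Choose a rational $\beta>0$ with
$$2n+\varepsilon^2(K+g^2)\le\beta^2\le2n+\varepsilon^2(K+3g^2).$$
Then $\delta\le\beta$ if $e(E)=0$, and $\delta>\beta$ if $e(E)\ge g$. By Lemma B.1, this proves (c). ∎
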